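\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Event--related desynchronization of weakly coupled identical oscillators\\
can approximate any smooth flow on a closed manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A stimulus can detach a group of oscillators from a synchronized population, and this has been proposed as a model of event--related desynchronization. We determine how rich the motion of the detached group can be. The model consists of identical Stuart--Landau oscillators with equal all--to--all diffusive coupling and one sinusoidal stimulus. Prescribe a smooth flow on a closed manifold and an accuracy. We prove that for every nonisochronicity $c$, every sufficiently large population and every sufficiently weak coupling, an open set of stimuli produces a locally attracting invariant manifold on which the detached group follows that flow to that accuracy, up to a change of the time unit and additional rotating phases. For $|c|=1$ any positive coupling below $\sqrt2-1$ will do if the population is large enough. No network and no coupling function is designed. The flow is encoded in the sizes of the clusters, through the three--term arithmetic progressions among them. The result for weak coupling extends to arbitrary units near a supercritical Bogdanov--Takens point.
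\end{abstract}

\maketitle

Sensory, motor and cognitive events change the rhythms recorded from the brain. A loss of power in a frequency band is called event--related desynchronization (ERD), and it is often accompanied by new activity in other bands \cite{Pfurtscheller}. The replacement of delta activity by weaker theta activity as anesthesia lightens is one example \cite{Musizza}.

Sheeba, Chandrasekar and Lakshmanan \cite{Sheeba} proposed a simple dynamical explanation. In their simulations a stimulus of intermediate strength separates a few oscillators from a diffusively coupled population. The separated group then moves periodically, quasi--periodically or incoherently. They argued that the nature of this state decides which task the population carries out, and that the effect is not tied to a particular oscillator. Such an explanation needs a large repertoire of states, since there are many tasks. Yet the model has only a few parameters and no wiring in which a task could be stored. It is therefore natural to ask which motions the separated group can sustain.

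In this Letter we prove that it can approximate all of them, in the sense defined below. We consider $N$ identical units
\begin{equation}
\dot{\bf X}_j={\bf F}({\bf X}_j,p)+\frac AN\sum_{k=1}^N({\bf X}_k-{\bf X}_j),
\label{general}
\end{equation}
where ${\bf F}$ is smooth, $A>0$, and $p$ collects the parameters of the unit and of a steady stimulus. The main example is the Stuart--Landau (SL) population of Ref.~\cite{Sheeba}, with equal frequencies and with the growth rate scaled to one:
\begin{equation}
\dot z_j=\bigl(1+i\omega-(1+ic)|z_j|^2\bigr)z_j+\frac AN\sum_{k=1}^N(z_k-z_j)+Be^{i\omega_et}.
\label{SL}
\end{equation}
We always study it in the variables $w_j=z_je^{-i\omega_et}$, in which it has the form (\ref{general}). As in Ref.~\cite{Sheeba}, the intensity $I$ is the time average of $|N^{-1}\sum_je^{i\arg z_j}|$, and $I<1$ signals ERD.

By a \emph{task} we mean a smooth vector field $V$ on a closed Riemannian manifold $\cM$, an integer $r\ge1$ and an accuracy $\delta>0$. A flow on a bounded region of $\mathbb R^d$, such as that of Lorenz or R\"ossler, is included by placing the region in a torus. A closed invariant $C^r$ manifold $\Lambda$ is called \emph{normally attracting} if, for some $\lambda_n>r\lambda_t\ge0$, the linearized flow is $O(e^{-\lambda_nt})$ on its normal bundle for $t\ge0$ and $O(e^{\lambda_t|t|})$ on its tangent bundle for all $t$. Such a manifold attracts an open set of initial conditions. We say that a system \emph{performs the task} if it has a normally attracting manifold $\Lambda$ and a smooth map $\Psi=(y,\vartheta)$, defined near $\Lambda$, which takes $\Lambda$ diffeomorphically onto the product of $\cM$ with a standard flat torus, in such a way that the motion on $\Lambda$ is
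\begin{equation}
\dot y=\eta\,[V(y)+R_1(y,\vartheta)],\qquad
\dot\vartheta=\Omega+\eta R_2(y,\vartheta),\qquad
\|(R_1,R_2)\|_{C^r}<\delta .
\label{task}
\end{equation}
Here $\eta>0$ and $\Omega$ are constants. Thus $\vartheta$ describes a set of rhythms and $y$ their modulation, which follows $V$. A task is fixed from now on, and all constants may depend on it.

\begin{theorem}\label{thmSL}
There is an integer $M$ with the following properties.

(a) For every real $c$ there is $A_0>0$ such that, for all $N\ge M$ and $0<A<A_0$, the population (\ref{SL}) performs the task for a nonempty open set of stimuli $(B,\omega_e)$.

(b) If $|c|=1$, the same is true for every $0<A<\sqrt2-1$ and all $N\ge N_0(A)$.

In both cases $N-M$ oscillators coincide on $\Lambda$. The other $M$ form at least $\dim\cM$ clusters, which circle a common equilibrium with pairwise different mean frequencies. If $N>M$, the phases of the two groups stay apart, so that $I<1$.
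\end{theorem}

The case $c=0$ shows what the stimulus contributes. For $c=B=0$, Eq.~(\ref{SL}) in the frame rotating with frequency $\omega$ is a gradient flow, with potential $\frac14\sum_j(|z_j|^2-1)^2+\frac A{4N}\sum_{j,k}|z_j-z_k|^2$. Its only recurrent states are equilibria. A suitable sinusoid makes the same population perform the task.

As an example, let $V$ be the suspension of a hyperbolic toral automorphism with $k$ expanding directions. The time--one map of the product flow has a strictly invariant expanding cone field of dimension $k$, with constants independent of $\Omega$ and of the dimension of $\vartheta$. The cone field survives in (\ref{task}) for small $\delta$. Hence, for every $k$ and every $c$, there are robust ERD attractors on which every invariant measure has at least $k$ positive Lyapunov exponents.

The mechanism is not special to SL oscillators. By a \emph{Hopf point} of a family $\dot{\bf X}={\bf F}({\bf X},p)$ we mean an equilibrium with a simple pair of eigenvalues $\pm i\omega_0$, $\omega_0>0$, whose real part has nonzero gradient in $p$, all other eigenvalues having negative real part. By a \emph{supercritical Bogdanov--Takens (BT) point} we mean a limit of Hopf points at which zero is a double eigenvalue, the other eigenvalues have negative real part, and the equation on the center manifold can be written as
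\begin{equation}
\ddot x=a_1x^2+a_2x\dot x+a_3\dot x^2+O(|x|^3+|\dot x|^3),\qquad a_1a_2<0 .
\label{BT}
\end{equation}
This covers the generic BT bifurcation with a stable limit cycle \cite{Kuznetsov}.

\begin{theorem}\label{thmgen}
Let $M$ be as in Theorem~\ref{thmSL}, and let the unit have a supercritical BT point at $p_*$. There is $A_0>0$ such that, for $N=M$ and every $0<A<A_0$, the population (\ref{general}) performs the task for a nonempty open set of $p$. If the unit also has a hyperbolic stable equilibrium at $p_*$, then this holds for all $N\ge M$, with $A_0$ independent of $N$ and with $N-M$ units synchronized near that equilibrium.
\end{theorem}

Clusters and chaos in globally coupled SL oscillators have been known from simulations since Refs.~\cite{Hakim,Nakagawa}. Cluster states under real diffusive coupling were studied in Ref.~\cite{Daido}, and hierarchies of clusters in Refs.~\cite{Haugland,Thome}. Clusters whose frequencies depend on their sizes occur for phase oscillators with inertia \cite{Belykh} and with adaptive coupling \cite{Berner}. Resonances among three groups of oscillators were studied in Ref.~\cite{Komarov}. The work closest to our mechanism is Ref.~\cite{Schohs}, which examines three frequency clusters and their triplet locking in the model with inertia. The idea of realizing arbitrary vector fields on invariant manifolds goes back to Pol\'a\v cik \cite{Polacik}, and it has been carried out for networks with adjustable connections \cite{Vakulenko}. Similarly, chaos has been proved for diffusive networks with a designed coupling matrix \cite{Nijholt}, and arbitrary periodic cluster states for a designed coupling function \cite{Orosz}. In Eq.~(\ref{SL}) the unit, the graph and the coupling function are all given. We know of no earlier realization theorem under these constraints.

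The proof runs as follows. Near a BT point the separated oscillators behave like phase oscillators with inertia. A cluster of these rotates at a frequency proportional to its size. Three clusters therefore resonate at second order exactly when their sizes are in arithmetic progression. When every resonance is held at the edge of its locking range, the resonant phases obey a quadratic system whose coefficients are functions of the sizes. We show that the sizes can be chosen so that this system performs the task. We begin with the quadratic system and work back to Eq.~(\ref{SL}). Each small parameter is chosen after all the preceding ones have been fixed.

We use three persistence principles. The first two are classical.

(P1) A normally attracting manifold of a flow or a diffeomorphism persists under $C^r$--small perturbations \cite{Fenichel1,HPS}. The new manifold is $C^r$--close to the old one, is normally attracting, and is the largest invariant set in a fixed neighborhood. Consequently, performing the task is an open property, with $\Psi$ unchanged.

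(P2) Let $\dot x=f(x,w,\varepsilon)$, $\varepsilon\dot w=g(x,w,\varepsilon)$ be smooth. Suppose that over a compact region $g(x,w_0(x),0)=0$, and that the eigenvalues of $\partial_wg$ have negative real parts there. For small $\varepsilon>0$ there is a locally invariant graph near $w=w_0(x)$ that attracts at a rate of order $1/\varepsilon$. The field on it tends to the reduced field $f(x,w_0(x),0)$ in $C^r$ \cite{Fenichel2}. So if the reduced field performs the task inside that region, the full system performs it for small $\varepsilon$, by (P1).

Call the action of a torus \emph{compatible} with a system performing the task if it commutes with the flow, preserves $\Lambda$, and is carried by $\Psi$ to translations of $\vartheta$.

(P3) Let the field $G$ perform the task, with a compatible torus action. Then $R+G+G_1$ performs the task for every generator $R$ of the action, however large, and every $G_1$ whose $C^r$ norm near $\Lambda$ is below a threshold independent of $R$.

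To prove (P3), write the flow of $R+G+G_1$ as $e^{tR}\circ\psi^t$. Then $\psi^t$ is generated by $G+(e^{-tR})_*G_1$. As the torus is compact, $\psi^t$ is $C^r$--close to the flow $\varphi^t$ of $G$ for $|t|\le1$, uniformly in $R$. The maps $g\circ\varphi^1$, with $g$ in the torus, form a compact family, and $\Lambda$ is normally attracting for each of them. So (P1) gives a manifold $\Lambda'$ for the perturbed time--one map. Its images under the perturbed flow for $|t|\le1$ are invariant under that map and lie near $\Lambda$, so they lie in $\Lambda'$. Finally, $\Psi$ carries $R$ to a constant vector, which is absorbed in $\Omega$.

In each of these principles the new manifold is locally the largest invariant set. It therefore inherits any symmetry shared by the old manifold and the perturbed field. A symmetry that also leaves $\Psi$ unchanged fixes the new manifold pointwise.

Write $\xi^2$ for the componentwise square of a vector $\xi$. We call a square matrix $C$ \emph{good} if the system
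\begin{equation}
\dot\xi=\Delta+C\xi^2
\label{quad}
\end{equation}
performs the task for some vector $\Delta$. By (P1), the good matrices of each size form an open set.

\begin{lemma}\label{lemgood}
A good matrix exists.
\end{lemma}

\begin{proof}
Embed $\cM$ in $\mathbb R^d$ and put $\Lambda=\{e^{i\vartheta}(1,y):y\in\cM\}\subset\mathbb C^{1+d}$. Extend $V$ from $\{1\}\times\cM$ to a compactly supported field on $(0,\infty)\times\mathbb C^d$ with sufficiently strong normal contraction. Extending it by rotations, we obtain a smooth field $G$ on $\mathbb C^{1+d}$ with $G(e^{i\vartheta}x)=e^{i\vartheta}G(x)$. It performs the task on $\Lambda$, compatibly with the rotations. Differentiating the symmetry gives $DG(x)\,ix=iG(x)$.

Regard $x$ as a real vector, and take a closed ball containing $\Lambda$ in its interior. On this ball we can approximate $-iG$ in $C^{r+1}$ by a finite sum
\[
h(x)=\sum_j l_j\sqrt{1+k_j\cdot x},\qquad |k_j\cdot x|\le\tfrac12,
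\]
with constant vectors $l_j$ and $k_j$. Indeed, the difference quotients of $\sqrt{1+k\cdot x}$ in $k$ at $k=0$ converge to nonzero multiples of all monomials, and polynomials are dense. The field $Dh(x)\,ix$ is then $C^r$--close to $G$. The equation
\begin{equation}
\frac d{dt}\,[x-\eta h(x)]=ix
\label{implicit}
\end{equation}
reads $\dot x=ix+\eta\,Dh(x)\,ix+O(\eta^2)$. By (P3), applied in the time $\eta t$, it performs the task for a suitable $h$ and all small $\eta>0$.

Now consider the variables $q$ and $\xi_j$, with
\[
\dot q=ix,\qquad \varepsilon\dot\xi_j=1+k_j\cdot x-\xi_j^2,\qquad\text{where }x=q+\eta\sum_jl_j\xi_j .
\]
The fast equations have the equilibria $\xi_j=\sqrt{1+k_j\cdot x}$. For small $\eta$ these form a graph over $q=x-\eta h(x)$, and the fast Jacobian $-2\diag(\xi_j)+O(\eta)$ is stable. The reduced equation is (\ref{implicit}), so by (P2) this system performs the task for small $\varepsilon$.

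In the coordinates $(x,\xi)$ its right side is an affine function of the components $x_l$ and the squares $\xi_j^2$. Replace each $x_l$ on the right side by
$x_l+\varepsilon'x_l^2=\varepsilon'\bigl(x_l+\frac1{2\varepsilon'}\bigr)^2-\frac1{4\varepsilon'}$.
For small $\varepsilon'$ the task is still performed, by (P1). After a translation of $x$ the system has the form (\ref{quad}).
\end{proof}

\begin{lemma}\label{lemschur}
Let $C=\begin{pmatrix}C_1&u\\ v^T&b\end{pmatrix}$ with a scalar $b\ne0$. If the Schur complement $C_1-uv^T/b$ is good, then $C$ is good.
\end{lemma}

\begin{proof}
Write the last variable as $-b/(2\varepsilon)+\varepsilon w$. Its square is $b^2/(4\varepsilon^2)-bw+\varepsilon^2w^2$. Choose the constant term in (\ref{quad}) to cancel the contribution of $b^2/(4\varepsilon^2)$, leaving
\[
\dot\xi=\Delta_1+C_1\xi^2-buw+O(\varepsilon^2),\qquad
\varepsilon\dot w=v^T\xi^2-b^2w+O(\varepsilon^2)
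\]
with $\Delta_1$ arbitrary. The reduced field is $\Delta_1+(C_1-uv^T/b)\xi^2$, and (P2) applies.
\end{proof}

We next describe the matrices that cluster sizes can produce. Let $m_1,\dots,m_n$ be distinct positive numbers, called \emph{masses}. A \emph{triad} $T$ is a set of three of them with $m_j+m_l=2m_k$. Let $e_T\in\mathbb Z^n$ have the entries $1,-2,1$ in the positions $j,k,l$ and zeros elsewhere. Let $E$ be the matrix whose rows are the $e_T$, and let $|E|$ be its entrywise absolute value. Put
\begin{equation}
J_T=\frac{m_jm_km_l}{2(m_k-m_j)^2},\qquad J=\diag(J_T),\qquad \mathsf m=\diag(m_j),\qquad
C(m)=\tfrac12E\,\mathsf m^{-1}|E|^TJ .
\label{Cm}
\end{equation}
The following lemma is the central step.

\begin{lemma}\label{lemmass}
There is a set of masses for which the vectors $e_T$ of all its triads are linearly independent and $C(m)$ is good.
\end{lemma}

\begin{proof}
Let $P$ be the size of a good matrix. We build a graph, which serves only to organize the masses. Start with $P$ vertices, the \emph{terminals}. For each pair $k<l$ of terminals add two \emph{connectors} $s_{kl}$ and $t_{kl}$, each joined to both $k$ and $l$. Terminals and connectors are called \emph{hubs}. Attach two pendant edges, the \emph{trimmers}, to every hub. Attach one more pendant edge, an \emph{output}, to every terminal. The graph is simple and has no triangle.

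Every vertex receives a mass. For the hubs and the free ends of the outputs we fix distinct masses in $(1,2)$. At a hub of mass $m_h$, the free end of the first trimmer will have a mass in $(0,m_h/7)$, and that of the second a mass in $(m_h/7,m_h/2)$. Every edge also receives a mass, which completes the masses of its two ends to a triad. For the edge $\{k,t_{kl}\}$ this is $2m_{t_{kl}}-m_k$. For every other edge it is the mean of the two end masses. For the moment, form $E$, $J$ and $C(m)$ from these triads only. The rows of $E$ are independent, since each edge mass belongs to just one of them.

Let $H$ consist of the hub columns of $E$, and let $\mathsf m_H$ be the diagonal matrix of hub masses. Every other mass lies in a single triad. Hence
\[
Q:=E\,\mathsf m^{-1}|E|^T=\rho+H\mathsf m_H^{-1}|H|^T
\]
with $\rho$ diagonal. For an edge between two hubs, $\rho_T$ is $1$ or $-4$ divided by the edge mass, and so is nonzero. For a trimmer with end masses $m_h$ and $x$,
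\begin{equation}
\rho_T=\frac1x-\frac8{m_h+x},\qquad \frac1{\rho_T}=\frac{x(m_h+x)}{m_h-7x}.
\label{trim}
\end{equation}
For a set $S$ of edges other than outputs, let $H_S$ and $\rho_S$ be the corresponding parts of $H$ and $\rho$. Define a matrix indexed by the hubs,
\[
\Gamma_S=\mathsf m_H+|H_S|^T\rho_S^{-1}H_S ,
\]
and write $\Gamma$ for the case where $S$ contains all such edges. Sylvester's determinant identity gives
\begin{equation}
\det Q_{SS}=\det\rho_S\,\det\Gamma_S/\det\mathsf m_H .
\label{minor}
\end{equation}
Suppose that $\Gamma$ is invertible, and eliminate from $C(m)=QJ/2$ all edges except the outputs. By the Woodbury identity, the resulting Schur complement is
\begin{equation}
C_{\rm out}=\tfrac12\bigl[\rho_{\rm out}+(\Gamma^{-1})_{\rm term}\bigr]J_{\rm out},
\label{Cout}
\end{equation}
where $(\Gamma^{-1})_{\rm term}$ is the block indexed by the terminals. The diagonal matrices $\rho_{\rm out}$ and $J_{\rm out}$ are already fixed, and $J_{\rm out}$ is invertible.

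A trimmer adds $1/\rho_T$ to one diagonal entry of $\Gamma$ and changes nothing else. By (\ref{trim}), the first trimmer can add any positive number and the second any sufficiently negative number. So the diagonal of $\Gamma$ can be chosen freely. Its off--diagonal entries are fixed, and are nonzero exactly for adjacent hubs. An edge between two hubs contributes the block
\[
\frac1{\rho_T}\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\text{or}\qquad
\frac1{\rho_T}\begin{pmatrix}1&-2\\2&-4\end{pmatrix}\quad\text{for the edge }\{k,t_{kl}\}.
\]
The off--diagonal part is symmetric in the first case and antisymmetric in the second. No two connectors are adjacent, so $(\Gamma^{-1})_{\rm term}$ is the inverse of the matrix
\[
\tilde\Gamma_{kl}=\Gamma_{kl}-\sum_{h\ \rm connector}\frac{\Gamma_{kh}\Gamma_{hl}}{\Gamma_{hh}} .
\]
For $k<l$ we get $\tilde\Gamma_{kl}=\sigma_{kl}+\tau_{kl}$ and $\tilde\Gamma_{lk}=\sigma_{kl}-\tau_{kl}$, where $\sigma_{kl}$ and $\tau_{kl}$ are the contributions of $s_{kl}$ and $t_{kl}$. They take arbitrary nonzero values as the diagonal entries of these two connectors vary. The diagonal entries of the terminals then make the diagonal of $\tilde\Gamma$ arbitrary. Thus $\tilde\Gamma$, and with it $C_{\rm out}$, ranges over a dense set of $P\times P$ matrices. It follows that $C_{\rm out}$ is good for a nonempty open set of diagonals of $\Gamma$.

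List the first trimmers, then the second trimmers, then the edges between hubs. Let $S$ be an initial segment of this list. If $S$ contains only trimmers, $\Gamma_S$ is diagonal, and each diagonal entry is either positive or differs from that of $\Gamma$ by a constant. Otherwise $\Gamma_S$ differs from $\Gamma$ by a constant matrix. So for a generic diagonal in our open set, every $\Gamma_S$ is invertible. By (\ref{minor}), the listed edges can be eliminated one at a time with nonzero pivots. Repeated use of Lemma~\ref{lemschur} shows that $C(m)$ is good.

It remains to exclude unwanted triads. Perturb the vertex masses slightly so that they become linearly independent over $\mathbb Q$, and let the edge masses follow. The matrix $C(m)$ stays good, and all masses are now distinct. Consider a relation $m_j+m_l=2m_k$ among three distinct masses. Each vertex that occurs in one of the three must occur in at least two of them. This is impossible for three vertex masses. It is impossible for two edge masses and one vertex mass, because two different edges have at least two unshared ends. Three edge masses would have to come from a triangle. The only remaining case is an edge together with its two ends, which is one of our triads.
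\end{proof}

Such a set has $n\ge\dim\cM$ masses, because $C(m)$ has at least $\dim\cM$ rows and the $e_T$ are independent. We now turn the masses into cluster sizes.

\begin{lemma}\label{leminertia}
There are $M$ and $\alpha>0$ such that the population
\begin{equation}
\ddot\theta_j=\alpha\Bigl[-\dot\theta_j+\frac1M\sum_{k=1}^M\cos(\theta_k-\theta_j)\Bigr],\qquad j=1,\dots,M,
\label{inertia}
\end{equation}
performs the task, compatibly with the common shift of all phases. On $\Lambda$ the oscillators form $n\ge\dim\cM$ clusters, and different clusters never have the same phase velocity. Permutations within clusters leave $\Psi$ unchanged.
\end{lemma}

\begin{proof}
Take the masses of Lemma~\ref{lemmass}, and a vector $\Delta$ for which (\ref{quad}) with $C=C(m)$ performs the task. Put $\mu=m+\alpha\beta$, with $\beta\in\mathbb R^n$ to be chosen. Write $\theta_{kj}=\theta_k-\theta_j$. For $j=1,\dots,n$ consider
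\begin{equation}
\ddot\theta_j=\alpha\Bigl[-\dot\theta_j+\sum_k\mu_k\cos\theta_{kj}\Bigr],\qquad
\ddot u_j=\alpha\Bigl[-\dot u_j+u_j\sum_k\mu_k\sin\theta_{kj}\Bigr].
\label{cluster}
\end{equation}
The first equation describes $n$ clusters with weights $\mu_k$. The second governs an infinitesimal splitting of cluster $j$. We first show that the combined system (\ref{cluster}) performs the task.

Define
\[
h_j(\phi)=-\sum_{k\ne j}\frac{m_k\cos\phi_{kj}}{(m_k-m_j)^2},\qquad
g_j(\phi)=-\sum_{k\ne j}\frac{m_k\sin\phi_{kj}}{(m_k-m_j)^2},
\]
and introduce coordinates $(\phi,v,U,S)$ by
\[
\theta=\phi+\alpha h(\phi),\qquad \dot\phi=m+\alpha v,\qquad u_j=(1+\alpha g_j(\phi))U_j,\qquad \dot U_j=\alpha S_j .
\]
The operator $(m\cdot\partial_\phi)^2$ takes $h_j$ and $g_j$ to $\sum_{k\ne j}m_k\cos\phi_{kj}$ and $\sum_{k\ne j}m_k\sin\phi_{kj}$. So the terms of order $\alpha$ in (\ref{cluster}) cancel, and we obtain
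\[
\dot v_j=\alpha[\beta_j-v_j+\mathcal F_j+\cdots]+O(\alpha^2),\qquad
\dot S_j=\alpha[-S_j+\mathcal G_jU_j+\cdots]+O(\alpha^2).
\]
The dots stand for harmonics $e^{\pm i\phi_{kj}}$, $k\ne j$, with coefficients polynomial in $(v,U,S)$. The remainders are smooth, and
\begin{align*}
\mathcal F_j&=\sum_{k\ne j}m_k(h_j-h_k)\sin\phi_{kj}\\
&=-\sum_{k,l\ne j}\frac{m_km_l\,[\sin(\phi_{kj}+\phi_{lj})+\sin\phi_{kl}]}{2(m_l-m_j)^2}
+\sum_{k\ne j}\sum_{l\ne k}\frac{m_km_l\,[\sin\phi_{lj}-\sin(\phi_{jk}+\phi_{lk})]}{2(m_l-m_k)^2},\\
\mathcal G_j&=\sum_{k\ne j}m_k\bigl[g_j\sin\phi_{kj}+(h_k-h_j)\cos\phi_{kj}\bigr]\\
&=\sum_{k,l\ne j}\frac{m_km_l\cos(\phi_{kj}+\phi_{lj})}{(m_l-m_j)^2}
-\sum_{k\ne j}\sum_{l\ne k}\frac{m_km_l\,[\cos\phi_{lj}+\cos(\phi_{jk}+\phi_{lk})]}{2(m_l-m_k)^2}.
\end{align*}
A term $\alpha f(v,U,S)e^{iq\cdot\phi}$ with $q\cdot m\ne0$ is removed by subtracting $\alpha fe^{iq\cdot\phi}/(iq\cdot m)$ from $v_j$ or $S_j$. This changes the rest of the system by $O(\alpha^2)$. As the masses are distinct, only constants and the harmonics $e_T\cdot\phi$ of the triads survive. In the time $\alpha t$, the system is therefore the sum of the rotation $\phi'=m/\alpha$, a remainder that is $O(\alpha)$ in $C^r$ on compact sets, and the averaged system
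\begin{equation}
\begin{aligned}
\phi'&=v,& v'&=-v+\beta-\mathsf m^{-1}|E|^TJ\sin(E\phi),\\
U_j'&=S_j,& S_j'&=-S_j-\Bigl[\varkappa_j+\sum_Tb_{jT}\cos(e_T\cdot\phi)\Bigr]U_j .
\end{aligned}
\label{averaged}
\end{equation}
Here the sine acts componentwise and the $b_{jT}$ are constants. The terms with $l=j$ in the last sum for $\mathcal G_j$ give
\[
\varkappa_j=\sum_{k\ne j}\frac{m_jm_k}{2(m_k-m_j)^2}>0 .
\]

Let $\mathbb G$ be the subtorus of the phase torus with tangent space $\ker E$. System (\ref{averaged}) commutes with translations by $\mathbb G$. Let $E^+$ be a right inverse of $E$, let ${\bf 1}$ denote a vector of ones, and put
\[
\phi=\vartheta+E^+\bigl(\tfrac\pi2{\bf 1}+\varepsilon\xi\bigr),\quad\vartheta\in\mathbb G,\qquad
v=\varepsilon^2w,\qquad
\beta=\mathsf m^{-1}|E|^TJ{\bf 1}+\varepsilon^2E^+\Delta .
\]
For bounded $\xi$ and small $\varepsilon$, the variables $(\vartheta,\xi)$ are valid coordinates. We have $\sin(E\phi)={\bf 1}-\varepsilon^2\xi^2/2+O(\varepsilon^4)$ and $\cos(e_T\cdot\phi)=O(\varepsilon)$. In the time $\varepsilon\alpha t$, Eq.~(\ref{averaged}) becomes
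\begin{gather*}
\dot\xi=Ew,\qquad\dot\vartheta=O(\varepsilon),\qquad
\varepsilon\dot w=-w+E^+\Delta+\tfrac12\mathsf m^{-1}|E|^TJ\xi^2+O(\varepsilon^2),\\
\varepsilon\dot U_j=S_j,\qquad \varepsilon\dot S_j=-S_j-[\varkappa_j+O(\varepsilon)]U_j .
\end{gather*}
The fast variables $(w,U,S)$ are linearly stable because $\varkappa_j>0$. The reduced system is $\dot\xi=\Delta+C(m)\xi^2$, $\dot\vartheta=0$. It performs the task once $\vartheta$ is added to the rotating phases. By (P2) we can fix $\varepsilon$, and hence $\beta$, so that (\ref{averaged}) performs the task compatibly with $\mathbb G$. Since $Em=0$, the rotation $m/\alpha$ is a generator of $\mathbb G$. By (P3), Eq.~(\ref{cluster}) performs the task for small $\alpha$.

The common phase shift belongs to $\mathbb G$, since $E{\bf 1}=0$. It commutes with (\ref{cluster}) and with all our substitutions, so it remains compatible. The symmetry $u\mapsto-u$ leaves $\Psi$ unchanged, so $u=\dot u=0$ on $\Lambda$. Also $\dot\theta_j=m_j+O(\alpha)$ on $\Lambda$, so the phase velocities are distinct.

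Fix such an $\alpha$. By (P1) we may replace the $\mu_j$ by nearby positive rationals $M_j/D$. Put $M=\sum_jM_j$, and consider (\ref{inertia}) with $1/D$ in place of $1/M$. On the invariant subspace with clusters of sizes $M_j$ it reduces to the first equation of (\ref{cluster}). Its linearization transverse to that subspace consists of $M_j-1$ copies of the equation for $u_j$, for each $j$. So $\Lambda$ is normally attracting in the whole population. Extend $\Psi$ by evaluating it on cluster averages. Rescaling time by $M/D$ gives (\ref{inertia}), with $\alpha D/M$ in place of $\alpha$.
\end{proof}

This $M$ is the integer in the theorems. Next we use the fact that a strong dependence of frequency on amplitude acts as inertia.

\begin{lemma}\label{lemshear}
There are $\gamma_0,\psi_0,K_0>0$ such that the unforced population
\begin{equation}
\dot z_j=z_j-(1+i\gamma)|z_j|^2z_j+\frac KM\sum_{k=1}^M(z_k-z_j),\qquad j=1,\dots,M,
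\label{GL}
\end{equation}
performs the task, compatibly with the common phase shift, whenever $|\gamma|>\gamma_0$, $|K|=K_0/|\gamma|$ and $|\arg K|<\psi_0$.
\end{lemma}

\begin{proof}
By complex conjugation we may assume $\gamma<0$. Put $K_0=2/\alpha$, $K=K_0e^{i\psi}/|\gamma|$, $\theta_j=\arg z_j$ and $|z_j|^2=1-\Re K+v_j/|\gamma|$. For bounded $v$,
\[
\dot\theta_j=|\gamma|(1-\Re K)+v_j+O(|\gamma|^{-1}),\qquad
\dot v_j=-2v_j+\frac{2K_0}M\sum_k\cos(\theta_k-\theta_j)+O(|\gamma|^{-1}+|\psi|),
\]
with errors in $C^r$. Without the common rotation and the errors, this is (\ref{inertia}) in the time $K_0t$. Apply (P3).
\end{proof}

We now show that a group separated from the population (\ref{general}) obeys (\ref{GL}). Let ${\bf Z}(p)$ be a hyperbolic stable equilibrium of ${\bf F}$, with Jacobian $L_1$. A single unit exposed to a large group resting at ${\bf Z}(p)$ satisfies the \emph{test equation}
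\begin{equation}
\dot{\bf X}={\bf F}({\bf X},p)+A\,[{\bf Z}(p)-{\bf X}] ,
\label{test}
\end{equation}
which is the general form of the small--group equation of Ref.~\cite{Sheeba}. At a Hopf point of (\ref{test}), let $L_0$ be the Jacobian, $\Pi$ its spectral projector for $i\omega_0$, and $\dot\zeta=i\omega_0\zeta-\ell|\zeta|^2\zeta+O(|\zeta|^4)$ the normal form. Put
\begin{equation}
\gamma=\frac{\Im\ell}{\Re\ell},\qquad \chi=1+A\tr\bigl[\Pi\,(i\omega_0-L_1)^{-1}\bigr].
\label{chi}
\end{equation}

\begin{lemma}\label{lemhopf}
Suppose that for $A=A_1\ge0$ the test equation has a Hopf point with $\Re\ell>0$, $|\gamma|>\gamma_0$, $\chi\ne0$ and $|\arg\chi|<\psi_0$. Let $A>0$ and $N\ge M$. If $|A-A_1|$ and $\varepsilon=AM/N$ are small enough, then (\ref{general}) performs the task for a nonempty open set of $p$. On $\Lambda$, $N-M$ units coincide near ${\bf Z}(p)$. The others form $n$ clusters, which circle an equilibrium near the Hopf point with different mean frequencies. If $A_1=0$ and $N=M$, the equilibrium ${\bf Z}(p)$ is not needed.
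\end{lemma}

\begin{proof}
Let $N-M$ units share the state ${\bf Z}$, and let $\langle\cdot\rangle$ denote the mean over the other $M$. Then
\begin{equation}
\dot{\bf Z}={\bf F}({\bf Z},p)+\varepsilon(\langle{\bf X}\rangle-{\bf Z}),\qquad
\dot{\bf X}_j={\bf F}({\bf X}_j,p)+A({\bf Z}-{\bf X}_j)+\varepsilon(\langle{\bf X}\rangle-{\bf Z}).
\label{twogroups}
\end{equation}
Treat $A$ and $\varepsilon$ as independent parameters. The Hopf point continues to a smooth curve $p_0(A)$. Put $p=p_0(A)+\varepsilon p_1$. At $\varepsilon=0$ the subspace ${\bf Z}={\bf Z}(p)$ is invariant and attracting, and it carries $M$ uncoupled copies of (\ref{test}). The equilibrium with all copies at the Hopf point has no zero eigenvalue, so it continues to small $\varepsilon$.

Compare two kinds of perturbation of this equilibrium. Those with $\delta{\bf Z}=0$ and $\langle\delta{\bf X}\rangle=0$ are governed by the matrix $D{\bf F}({\bf X}_j,p)-A$. For an eigenvector in which all $\delta{\bf X}_j$ are equal, with eigenvalue near $i\omega_0$, the first equation gives $\delta{\bf Z}=\varepsilon(i\omega_0-L_1)^{-1}\delta{\bf X}+O(\varepsilon^2)$. Substituting this in the second equation adds $\varepsilon[1+A(i\omega_0-L_1)^{-1}]+O(\varepsilon^2)$ to that matrix. So the critical eigenvalues are $i\omega_0+\varepsilon(\sigma-\chi)+O(\varepsilon^2)$ for the first kind and $i\omega_0+\varepsilon\sigma+O(\varepsilon^2)$ for the second, for some $\sigma$. By the gradient condition at a Hopf point, $\Re\sigma$ can be given any value through $p_1$. Choose $p_1$ so that $\Re\sigma=|\chi\gamma|/K_0$ at $A=A_1$.

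Take a parameter--dependent center manifold of class $C^{r+5}$ that respects permutations, and shift the equilibrium to the origin. Use on it the normal form coordinates of the uncoupled copies. A linear substitution removes the terms $\varepsilon\bar\zeta_k$. The remaining linear terms of order $\varepsilon$ are determined by the permutation symmetry and the two eigenvalues above. Hence
\[
\dot\zeta_j=i\omega_0\zeta_j+\varepsilon\bigl[\sigma\zeta_j+\chi(\langle\zeta\rangle-\zeta_j)\bigr]-\ell|\zeta_j|^2\zeta_j
+O(|\zeta|^4+\varepsilon|\zeta|^2+\varepsilon^2|\zeta|).
\]
Put $\zeta_j=(\varepsilon\Re\sigma/\Re\ell)^{1/2}z_j$ and use the time $\varepsilon t\Re\sigma$. The result is the sum of a common rotation, the system (\ref{GL}) with $\gamma$ and $K=\chi/\Re\sigma$ evaluated at $A_1$, and an error $O(\sqrt\varepsilon+|A-A_1|)$ in $C^r$ on bounded sets. By Lemma~\ref{lemshear} and (P3), the flow on the center manifold performs the task.

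In the original time, the rates along $\Lambda$ are $O(\varepsilon)$. The center manifold attracts at a rate bounded away from zero. Splittings of the large group also decay at such a rate, since their matrix is close to $L_1-A$. So $\Lambda$ is normally attracting for (\ref{general}), and (P1) gives an open set of $p$. All the substitutions respect permutations within clusters, so the clusters of Lemma~\ref{leminertia} remain exactly synchronized. The differences of their phase velocities stay away from zero, because a common rotation does not affect them and the errors are small.

If $N=M$, then ${\bf Z}$ cancels from the second equation of (\ref{twogroups}), which becomes $\dot{\bf X}_j={\bf F}({\bf X}_j,p)+\varepsilon(\langle{\bf X}\rangle-{\bf X}_j)$. For $A_1=0$ the same reduction applies to this equation alone, with $\chi=1$.
\end{proof}

The large value of $\gamma$ is supplied by the BT point.

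\begin{lemma}\label{lemBT}
Along Hopf points tending to a supercritical BT point, $\Re\ell>0$ eventually and $\gamma\to\infty$.
\end{lemma}

\begin{proof}
Use $(x,\dot x)$ as coordinates on the parameter--dependent center manifold, and move the equilibrium to $x=0$. The equation is then (\ref{BT}) with $\ddot x+\omega_0^2x$ on the left. Here $\omega_0\to0$, and the other coefficients converge to their values at the BT point. Insert $x=\zeta+\bar\zeta+x_{11}|\zeta|^2+x_{20}\zeta^2+\bar x_{20}\bar\zeta^2+\cdots$. The quadratic terms give
\[
x_{11}=\frac{2a_1}{\omega_0^2}+O(1),\qquad x_{20}=-\frac{a_1+i\omega_0a_2}{3\omega_0^2}+O(1).
\]
The coefficient of $|\zeta|^2\zeta$ gives $-2i\omega_0\ell=(2a_1+i\omega_0a_2)(x_{11}+x_{20})+O(1)$. Therefore
\[
\ell=\frac{5ia_1^2}{3\omega_0^3}-\frac{a_1a_2}{2\omega_0^2}+O(\omega_0^{-1}),
\]
and both claims follow from $a_1a_2<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmgen}]
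By Lemma~\ref{lemBT} we can choose a Hopf point of the unit with $\Re\ell>0$ and $\gamma>\gamma_0$. Choose it so close to $p_*$ that the stable equilibrium, if there is one, persists. For $A_1=0$ the test equation is the unit itself and $\chi=1$. Since $\varepsilon=AM/N\le A$, Lemma~\ref{lemhopf} applies for all small $A$, uniformly in $N\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmSL}]
By complex conjugation we may assume $c\ge0$. Put $\kappa=1+ic$, $\nu=\omega-\omega_e$ and $\lambda=1+i\nu$. The unit is $F(w)=(\lambda-\kappa|w|^2)w+B$; for $c=0$ this is the equation studied by Holmes and Rand \cite{Holmes}. Write $s=|w|^2$ and $\mathcal P(s)=s|\lambda-\kappa s|^2$. The equilibria are $w=-B/(\lambda-\kappa s)$ with $\mathcal P(s)=B^2$. At any point,
\[
DF\,u=(\lambda-2\kappa s)u-\kappa w^2\bar u,\qquad \tr DF=2-4s,\qquad\det DF=\mathcal P'(s).
\]
At an equilibrium we also have
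\begin{equation}
DF\,(iw)=-iB .
\label{rot}
\end{equation}

Choose $B>0$ with $B^2=\mathcal P(\frac12)$. The equilibrium with $s=\frac12$ has zero trace and determinant
\begin{equation}
\omega_0^2=(\nu-c)^2-|\kappa|^2/4 .
\label{freq}
\end{equation}
For $\nu>\nu_*=c+|\kappa|/2$ it is a Hopf point, because $\partial s/\partial B=2B/\mathcal P'(\frac12)\ne0$. At $\nu=\nu_*$ its Jacobian is nilpotent. By (\ref{rot}), the Jacobian is not zero and its kernel is not tangent to the circle $|w|^2=\frac12$.

In the coordinates of (\ref{BT}), the line $\dot x=0$ is tangent to that kernel, so $s'=ds/dx\ne0$ at the equilibrium. On this line the vector field is $O(x^2)$. Hence the trace and determinant of the Jacobian agree in the two coordinate systems up to $O(x^2)$. This gives $a_2=-4s'$ and $-2a_1=\mathcal P''(\frac12)s'$. Since
\[
\mathcal P''(\tfrac12)=3|\kappa|^2-4(1+c\nu_*)=-|\kappa|^2-2c|\kappa|<0,
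\]
we have $a_1a_2<0$. This is a supercritical BT point.

There the cubic $\mathcal P(s)-B^2$ has the double root $\frac12$ and the simple root $s_1=1+c/|\kappa|$. At $s_1$ the trace is negative and the determinant is $|\kappa|^2(s_1-\frac12)^2>0$. So the corresponding equilibrium $Z$ is stable. Part (a) now follows from Theorem~\ref{thmgen}, and the description of the clusters from Lemma~\ref{lemhopf}. The number $\lambda/\kappa=1+i|\kappa|/(2\kappa)$ is not real, so the two equilibria have different arguments. The two groups can be kept as close to them as we wish, which gives $I<1$ for $N>M$.

For part (b), let $c=1$. At the BT point $\nu_*=s_1=1+1/\sqrt2$, so $\lambda-\kappa s_1=-1/\sqrt2$ and $Z=\sqrt2B$. By (\ref{rot}), the direction $i$ is an eigenvector of the Jacobian at $Z$, with eigenvalue $-1/\sqrt2$. The trace gives the other eigenvalue, $-2-3/\sqrt2$. Again by (\ref{rot}), the same direction spans the range, and hence the kernel, of the nilpotent Jacobian.

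Now fix $0<A<\sqrt2-1$. The test equation is
\[
\dot w=(1-A+i\nu-\kappa|w|^2)w+\tilde B,\qquad \tilde B=B+AZ .
\]
Scaling $w$ by $\sqrt{1-A}$ and time by $1-A$ turns it into the equation just studied. Use $(\nu,\tilde B)$, with $\tilde B>0$, as parameters near its BT point. Let $Z$ be its outer equilibrium and set $B=\tilde B-AZ$. (If $B$ is not real, a common rotation of the oscillators makes it so.) Then $Z$ is an equilibrium of $F$. Its Jacobian $L_1$ is that of the test equation plus $A$, and at the BT point it has the eigenvalues
\[
A-\frac{1-A}{\sqrt2},\qquad A-(1-A)\Bigl(2+\frac3{\sqrt2}\Bigr).
\]
Both are negative because $A<\sqrt2-1$.

On the Hopf curve $\Pi=(L_0+i\omega_0)/(2i\omega_0)$, so (\ref{chi}) becomes
\[
\chi=1+\frac A{\det(i\omega_0-L_1)}\Bigl[i\omega_0-\frac12\tr L_1+\frac{\tr(L_0L_1)}{2i\omega_0}\Bigr].
\]
At the BT point, in a real basis beginning with the direction $i$, the matrix $L_1$ is upper triangular and $L_0$ is strictly upper triangular. So $\tr(L_0L_1)=0$ there. This trace is a smooth function of $\nu$ along the Hopf curve, while $\omega_0^2$ has a simple zero by (\ref{freq}). Hence $\tr(L_0L_1)=O(\omega_0^2)$, and
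\[
\chi\longrightarrow1-\frac{A\tr L_1}{2\det L_1}>0 .
\]
Together with Lemma~\ref{lemBT}, this shows that Hopf points close to the BT point satisfy the hypotheses of Lemma~\ref{lemhopf} with $A_1=A$. Since $\varepsilon=AM/N$ is small for large $N$, part (b) follows. The arguments of the two equilibria differ as before.
\end{proof}

After rescaling, the point used in part (b) is the one at which the saddle--node and Hopf boundaries $B_I$ and $B_{II}$ of Ref.~\cite{Sheeba} meet. Their two--cluster analysis treats the separated group as a single oscillator. When that group is allowed to split, every task is performed arbitrarily close to this point by sufficiently large populations.

To conclude, the desynchronized states of identical, equally coupled oscillators under a sinusoidal event can approximate any smooth flow on a closed manifold, in the sense of Eq.~(\ref{task}). The stimulus brings the population to a suitable operating point. The flow itself is stored in the way the separated oscillators are divided into clusters, that is, in the initial condition. By (P1), the task is still performed when the oscillators and their connections are made slightly unequal. Lemmas~\ref{leminertia} and \ref{lemshear} give the same conclusion, at suitable parameters, for identical Kuramoto--Sakaguchi oscillators with inertia and for the mean--field complex Ginzburg--Landau equation. For models of neurons, injected lasers or spin torque oscillators with coupling of the form (\ref{general}), Theorem~\ref{thmgen} reduces the question to finding a supercritical BT point of one unit. These are existence results. The construction uses several nested small parameters, and we have no useful bounds on $M$, on the width of the stimulus window or on the size of the basin. Whether one fixed stimulus and one fixed coupling can serve for all tasks as $N$ grows remains open.

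\end{document}
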